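# A Duality-Free Proof of Blair's Theorem on Multiple Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

Consider finitely many polyhedra, not all empty, that share a constraint matrix of full column rank. Blair gave a sufficient condition for the convex combinations of their right-hand sides to describe the convex hull of their union, and showed that it is necessary under nondegeneracy. We prove this by following one vertex as the right-hand side moves, without linear programming duality or optimal bases. We also shorten the proof that recognizing such families is NP-hard.

Key words: disjunctive formulation, convex hull, degeneracy

Running title: A Proof of Blair's Theorem

Fix a real $m\times n$ matrix $A$ with linearly independent columns, and write $P(b)=\{x\mid Ax\ge b\}$. Given $b^{(1)},\ldots,b^{(t)}\in R^m$, put

$$P^{(h)}=P(b^{(h)}),\qquad B=\operatorname{conv}\{b^{(1)},\ldots,b^{(t)}\},$$

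$$Q=\operatorname{conv}\Big(\bigcup_{h=1}^t P^{(h)}\Big),\qquad T=\bigcup_{b\in B}P(b).$$

The set $T$ is convex and contains every $P^{(h)}$, so $Q\subseteq T$. Jeroslow [6] asked when equality holds, in which case a single copy of $A$ suffices to optimize over the union.

Sufficient conditions appear in [6] and in Balas [1]. For nonempty $Q$, Blair [2] found a sufficient condition (Theorem 1 below) that is also necessary under nondegeneracy (Theorem 2). His proof of sufficiency has three steps. It separates a point of $T$ from $Q$. It then quotes the existence of an optimal basis, that is, of $n$ rows which by themselves give the optimal value of a linear program. Finally it splits the point into pieces by solving one linear system for each right-hand side in use. The second step is strong duality in basic form, and is where degeneracy is overcome. The later sufficient conditions of Vielma [9, Corollary 2] and Qu and Lee [7, Section 6] also work with optimal bases.

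We keep Blair's first step and replace the other two by the pigeonhole principle. Apart from separation, the only tool is the description of a polyhedron by its vertices and recession cone. This is already the usual reason why $Q$ is closed, as the first step requires, and we prove it in full. For nonempty $Q$, the argument also gives a criterion that stays exact under degeneracy (Theorem 3). We end with a direct proof of Blair's hardness result (Theorem 4). Perturbing a right-hand side to resolve degeneracy is an old idea, due to Charnes [4], and passing to a recurring basis is standard in parametric programming. Our contribution is to observe that here these devices make duality unnecessary.

**Definitions.** For a set $I$ of rows, $x_I(b)$ denotes the solution of $A_Ix=b_I$, provided there is exactly one, and $x_{I,h}=x_I(b^{(h)})$. A *basis* is a set of $n$ linearly independent rows. For a basis, $x_I(b)=A_I^{-1}b_I$ is defined for every $b$ and is linear in $b$. The *vertices* of $P(b)$ are the points $x_I(b)$, with $I$ a basis, that lie in $P(b)$. They form a finite set $V(b)$. A row is *tight* at a point if its inequality holds there with equality. Let $C=\{d\mid Ad\ge0\}$.

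The following fact is classical; see [8, Chapter 8].

LEMMA. *For every $b$, $P(b)=\operatorname{conv}V(b)+C$.*

PROOF: The inclusion $\supseteq$ is clear. For $y\in P(b)$, use induction on the number of rows not tight at $y$. If the tight rows have rank $n$, then $y$ is a vertex. Otherwise they stay tight along some line through $y$. Since $A$ has rank $n$, this line meets $P(b)$ in a segment or a ray. Each endpoint has an additional tight row, so it lies in $\operatorname{conv}V(b)+C$. The same is then true of $y$, which is either a convex combination of two endpoints or an endpoint plus a vector of $C$. Q. E. D.

THEOREM 1 [2, THEOREM 3]. *Suppose $Q$ is nonempty and $Q\ne T$. Then there are $c\in R^n$, a basis $I$ and indices $h,j$ such that $M=\max\{cx\mid x\in Q\}$ exists and*

$$\text{(i) } x_{I,h}\in P^{(h)},\qquad \text{(ii) } cx_{I,h}=M,\qquad \text{(iii) } cx_{I,j}>M.$$

PROOF: Let $V$ be the union of the sets $V(b^{(h)})$. By the Lemma, $Q=\operatorname{conv}V+C$. This is the sum of a compact set and a closed set, so it is closed. Choose $b\in B$ and $y\in P(b)\setminus Q$. A point outside a closed convex set can be strictly separated from it, so there is $c$ with $cy>M=\sup\{cx\mid x\in Q\}$. As $M$ is finite, $cd\le0$ for all $d\in C$. Hence $M=cv$ for some $v\in V$, say $v\in P^{(h)}$.

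For $0<\epsilon\le1$ let $b_\epsilon=(1-\epsilon)b^{(h)}+\epsilon b\in B$. The point $(1-\epsilon)v+\epsilon y$ lies in $P(b_\epsilon)$ and has $c$-value greater than $M$. By the Lemma, and because $cd\le 0$ on $C$, so does some vertex:

$$Ax_I(b_\epsilon)\ge b_\epsilon,\qquad cx_I(b_\epsilon)>M. \tag{1}$$

There are finitely many bases, so a single $I$ satisfies (1) along a sequence $\epsilon\to0$. In the limit, $Ax_{I,h}\ge b^{(h)}$ and $cx_{I,h}\ge M$. This gives (i), and also (ii) because $P^{(h)}\subseteq Q$. By linearity $x_I(b_\epsilon)$ is a convex combination of $x_{I,1},\ldots,x_{I,t}$, so (1) gives (iii) for some $j$. Q. E. D.

The proof allows some of the $P^{(h)}$ to be empty, unbounded or degenerate. Since (iii) forces $x_{I,j}\notin P^{(j)}$, it also yields [2, Theorem 2]: if $Q$ is nonempty and each basis gives a vertex either for every $h$ or for none, then $Q=T$.

Two small examples show how the limit picks a basis at a degenerate vertex, and why $Q$ must be nonempty.

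**Example 1.** In one variable, consider

$$A=\begin{pmatrix}1\\1\\-1\end{pmatrix}\qquad b^{(1)}=\begin{pmatrix}0\\-2\\0\end{pmatrix}\qquad b^{(2)}=\begin{pmatrix}-2\\0\\0\end{pmatrix}$$

Here $Q=\{0\}$ and $T=[-1,0]$. Take $c=-1$ and $h=1$, so $M=0$. Rows 1 and 3 each determine the vertex $0$ of $P^{(1)}$, but only row 1 satisfies (iii). With $b$ the midpoint of $B$ we get $P(b_\epsilon)=[-\epsilon,0]$, and (1) selects row 1.

**Example 2.** With the same $A$, the right-hand sides $(1,-1,0)$ and $(-1,1,0)$ give $Q=\emptyset$ and $T=\{0\}$. Thus nonemptiness, which is implicit in the use of $M$ in [2], cannot be dropped from Theorem 1.

The converse needs no simplification. We include Blair's argument for completeness. In it, $I$ and $J$ may be any sets of rows for which the points named are defined.

THEOREM 2 [2, THEOREM 4]. *Suppose that, for each $h$, $x_{I,h}=x_{J,h}$ implies $I=J$. If some $c,I,h,j$ satisfy (i)–(iii), then $Q\ne T$.*

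PROOF: The set $J$ of all rows of $Ax\ge b^{(h)}$ tight at $x_{I,h}$ contains $I$, so $x_{J,h}=x_{I,h}$ and $J=I$. Put $z=(1-\epsilon)x_{I,h}+\epsilon x_{I,j}$. Then $Az\ge(1-\epsilon)b^{(h)}+\epsilon b^{(j)}$ holds with equality in the rows of $I$, and strictly in the other rows for small $\epsilon>0$. Thus $z\in T$, while $cz>M$ shows $z\notin Q$. Q. E. D.

If we keep all of (1), rather than only its consequence (iii), the nondegeneracy assumption is not needed.

THEOREM 3. *For nonempty $Q$, we have $Q\ne T$ if and only if there are $c$, $h$, a basis $I$ and $b\in B$ that satisfy (i), (ii), $x_I(b)\in P(b)$ and $cx_I(b)>M$.*

PROOF: If these exist, then $x_I(b)\in T\setminus Q$. If $Q\ne T$, the proof of Theorem 1 supplies them, with $b_\epsilon$ in the role of $b$. Q. E. D.

Blair's hardness proof starts from subset sum, perturbs a cube at two scales $\epsilon$ and $\epsilon^2$, and appeals to [2, Theorem 2]. We start from the same problem, but two parallel slices of the unit cube are enough. For the related problem of finding a vertex with a prescribed objective value, see [3].

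THEOREM 4 [2, THEOREM 5]. *For integer data, deciding whether $Q\ne T$ is NP-hard, even when $t=2$ and both polyhedra are nonempty and bounded.*

PROOF: Given positive integers $a_1,\ldots,a_n$ and $N<\sum a_i$, it is NP-complete to decide whether $az=N$ for some $z\in\{0,1\}^n$ [5, Problem SP13]. Writing each equation as two inequalities, take

$$P^{(1)}=\{x\in[0,1]^n\mid 2ax=2N-1\},\qquad P^{(2)}=\{x\in[0,1]^n\mid 2ax=2N+1\}.$$

These nonempty polytopes have a common constraint matrix of rank $n$, and

$$T=\{x\in[0,1]^n\mid 2N-1\le 2ax\le 2N+1\}.$$

A solution $z$ lies in $T$. It is an extreme point of the cube and belongs to neither slice, so $z\notin Q$.

Conversely, suppose $Q\ne T$. By the Lemma, the polytope $T$ is the convex hull of its vertices, so some vertex $z$ lies outside $Q$. Then $z$ is in neither slice, and its $n$ independent tight rows all come from the cube. Hence $z\in\{0,1\}^n$, and the integer $az$, being within $1/2$ of $N$, equals $N$. Q. E. D.

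## References

1. E. Balas, "On the convex hull of the union of certain polyhedra," *Operations Research Letters* 7 (1988), 279–283.
2. C. Blair, "Representation for multiple right-hand sides," BEBR Faculty Working Paper 1427, University of Illinois, 1988; *Mathematical Programming* 49 (1990), 1–5. Theorem numbers refer to the working paper.
3. R. Chandrasekaran, S. N. Kabadi and K. G. Murty, "Some NP-complete problems in linear programming," *Operations Research Letters* 1 (1982), 101–104.
4. A. Charnes, "Optimality and degeneracy in linear programming," *Econometrica* 20 (1952), 160–170.
5. M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.
6. R. Jeroslow, "A simplification for some disjunctive formulations," *European Journal of Operational Research* 36 (1988), 116–121.
7. Y. Qu and J. Lee, "On disjunction convex hulls by lifting," arXiv:2407.15244.
8. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
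9. J. P. Vielma, "Small and strong formulations for unions of convex sets from the Cayley embedding," arXiv:1704.03954.
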